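# Exact mixing rate of truncated-censored data when the truncation times are dependent

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Limit theorems for dependent left truncated and right censored (LTRC) data assume that the observed sample is $\alpha$-mixing, whereas models are specified for the population. We ask what becomes of mixing when the lifetimes and the truncation times are two independent time series. It can be destroyed: two geometrically mixing sequences satisfying the usual identifiability conditions can produce a sample that is not mixing. We then give an arithmetic condition that prevents this. It holds for every absolutely regular truncation sequence as soon as the two marginal laws overlap and the censored lifetimes have bivariate densities. Under this condition, a population rate $O(n^{-\lambda})$, $\lambda>1$, gives the observed rate $O(n^{-\lambda}(\log n)^{\lambda/2})$. This order is exact, including the power of the logarithm.

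**MATHEMATICS SUBJECT CLASSIFICATION** 60G10; 62N01; 62G20

## 1. Introduction

Let $Y$ be a lifetime with covariate $X$, censoring time $W$ and truncation time $T$. In the LTRC model, a subject enters the sample only if $T\le Z:=Y\wedge W$. Benseradj and Guessoum (2023) proved the asymptotic normality of a kernel M-estimator of the regression function in this model. They assume that the observed vectors, truncation times included, form a stationary $\alpha$-mixing sequence with polynomial rate. Related results under mixing are due to Sun and Zhou (2001), Wang and Liang (2012) and Liang et al. (2012).

It is the population, however, that one knows how to model, and their simulations truncate an autoregression. The sample is a subsequence whose indices depend on the data, so its mixing coefficients need not be bounded by those of the population. Ould-Saïd et al. (2009, Remark 3.2), who take i.i.d. truncation times, point out that they know neither whether mixing is inherited nor with which coefficient. The closest published results that we know are those of Charlot and Rachdi (2008) and Brandes et al. (2023). The latter show that polynomial and exponential decay survive renewal sampling. Both papers require sampling times independent of the sampled process, which excludes truncation.

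The framework of Benseradj and Guessoum raises a further question, which does not seem to have been asked. There $T$ is independent of the lifetimes, but it may be serially dependent. *Is the independence of the two series enough to make the sample mixing, and at what rate?* The selection is then no longer made by independent coin tosses, even conditionally on the lifetimes.

The aim of this paper is to answer this question. Independence is not enough (Theorem 3.1). Under a mild additional condition, observations at lag $n$ satisfy the mixing bound of the population at lag $n/\sqrt{\log n}$ (Theorem 3.2), and this cannot be improved (Theorem 3.3).

Section 2 defines the observed sequence and Section 3 states the assumptions and results. Section 4 gives the counterexample. The other proofs are in Section 5, and the Appendix contains the mixing inequalities that they use.

## 2. Model and observed sequence

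Let $\xi_t=(X_t,Y_t,W_t)$ and $T_t$, $t\in\mathbb Z$, be two **independent** strictly stationary sequences under $\mathbb P$. Put $Z_t=Y_t\wedge W_t$ and $\delta_t=\mathbb I_{\{Y_t\le W_t\}}$. The distribution functions $L$ of $T_0$ and $H$ of $Z_0$ are continuous, with support endpoints $a_L,b_L$ and $a_H,b_H$. For a finite interval $J$ of integers, set
$$I_t=\mathbb I_{\{T_t\le Z_t\}},\qquad N_J=N_J(T,Z)=\sum_{t\in J}I_t,\qquad \mu=\mathbb E I_0>0 .$$
We write $T_J=(T_t)_{t\in J}$ and $\zeta_t=(\xi_t,T_t)$. The $\sigma$-fields $\mathcal F_J$, $\mathcal F_{\le s}$, $\mathcal F_{>s}$ are generated by the corresponding $\zeta_t$.

For a stationary sequence $S$, let $\alpha_S(k)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(S_t,t\le0)$ and $B\in\sigma(S_t,t\ge k)$. Let $\beta_S(k)$ be the total variation distance between the joint law of these two half-sequences and the product of their laws. The sequence is absolutely regular if $\beta_S(k)\to0$.

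Let $\dots<\tau_0\le0<\tau_1<\dots$ be the times at which $I_t=1$. The observations are
$$O_j=(X_{\tau_j},Z_{\tau_j},T_{\tau_j},\delta_{\tau_j}).$$
We also use the finite words $\omega_j=(\zeta_t)_{\tau_{j-1}<t\le\tau_j}$. Under $\mathbf P=\mathbb P(\cdot\mid I_0=1)$, both sequences are stationary (Kakutani 1943), and $O_j$ has the usual conditional law given $T\le Z$. Denote their strong mixing coefficients under $\mathbf P$ by $\alpha^*(n)$ and $\bar\alpha(n)$ respectively. Then $\alpha^*(n)\le\bar\alpha(n)$.

If $\varphi_j=\varphi((\omega_{j+l})_{l\in\mathbb Z})$ is bounded, the stationarity of $\mathbb P$ gives
$$\mathbb E\sum_{j:\,\tau_j\in J}\varphi_j=\mu|J|\,\mathbf E\varphi_0. \tag{1}$$

**Remark 2.1.** By (1), the law of $(O_j)_{j\ge1}$ under $\mathbb P$ is absolutely continuous with respect to its law under $\mathbf P$. Statements that hold almost surely or in probability under $\mathbf P$ therefore hold for a sample collected from a fixed date.

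## 3. Assumptions and main results

The letters $C,c$ denote positive constants that may depend on the law of the population. Throughout, $\lambda>1$ and
$$e_n=n^{-\lambda}(\log n)^{\lambda/2}.$$
The sequences $T'$ and $Z'$ are independent copies of $T$ and $Z$, independent of everything else.

### 3.1 Assumptions

**Assumptions (M)**

- **M1.** $\alpha_\xi(k)=O(k^{-\lambda})$.
- **M2.** Either $\beta_T(k)+\beta_Z(k)=O(k^{-\lambda})$, or $T$ is i.i.d.

Given $J$, obtain $T^*$ from $T$ by drawing $T_J$ afresh from its conditional law given $T_{J^c}$. Put
$$\square_J=N_J(T,Z)-N_J(T^*,Z)-N_J(T,Z')+N_J(T^*,Z').$$

**Assumption A.** For some $J$, the values that $\square_J$ takes with positive probability have greatest common divisor 1.

**Comments on the Assumptions**

1. Under (M), both $\beta_T(k)$ and $\alpha_\zeta(k)\le\alpha_\xi(k)+\beta_T(k)$ are $O(k^{-\lambda})$. No Markov or regenerative structure is assumed.
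2. Assumption A prevents the number of retained subjects from splitting, modulo an integer, into a function of $T$ plus a function of $Z$. The next proposition makes it easy to check.

**Proposition 3.1.** *Assumption A holds in each of the following cases.*

*(a) $T$ is absolutely regular, $L$ and $H$ are not mutually singular, and $(Z_0,Z_k)$ has a density for every $k\ge1$.*

*(b) $T$ is i.i.d., $a_L<a_H$, and $L(Z_0)$ is not almost surely constant.*

### 3.2 Main results

#### 3.2.1 Loss of mixing

**Theorem 3.1.** *There are independent stationary sequences $T$ and $Z$ with geometrically decreasing $\beta$-coefficients, bounded finite-dimensional densities, $a_L<a_H$ and $b_L\le b_H$, for which $\alpha^*(n)=1/4$ for every $n$.*

#### 3.2.2 Rate of mixing

**Theorem 3.2.** *Under (M) and A,*
$$\alpha^*(n)\le\bar\alpha(n)=O\big(n^{-\lambda}(\log n)^{\lambda/2}\big).$$

**Theorem 3.3.** *Let $(Y_t,W_t,T_t)$ be i.i.d. with independent components, $a_L<a_H$, and $L(Z_0)$ nonconstant. There is a covariate sequence, with $X_t$ uniform on $[0,1]$ and independent of $(Y_t,W_t,T_t)$ for each $t$, such that $\xi$ is stationary and independent of $T$, $\beta_\xi(k)=O(k^{-\lambda})$, and*
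$$\limsup_{n\to\infty}\alpha^*(n)/e_n>0 .$$

The populations of Theorem 3.3 satisfy (M) and A, so the order in Theorem 3.2 is exact.

#### 3.2.3 Application to the M-estimator

**Corollary 3.1.** *If (M) and A hold with $\lambda>\max\{3,\,2(s-1)/(s-2)\}$, where $s>2$, then the observed sequence satisfies Assumption M of Benseradj and Guessoum (2023).*

Indeed, $e_n=O(n^{-\lambda'})$ for every $\lambda'<\lambda$. Their other assumptions are unchanged. By Proposition 3.1(a), the corollary covers their Gaussian autoregressive design. It still does if the normal truncation times form any independent stationary sequence with $\beta_T(k)=O(k^{-\lambda})$.

**Remark 3.1.** Theorem 3.1 shows that A cannot be omitted, and that Proposition 3.1(a) needs the overlap of $L$ and $H$. We do not claim that A is necessary for each individual model. For dependent $T$, we do not know whether $\beta$ can be replaced by $\alpha$ in M2.

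## 4. A sample that is not mixing

**Proof of Theorem 3.1.** Let $(a_t)$ be the stationary concatenation of the words $00$ and $212$, chosen by independent fair coins. Independently, let $(b_t)$ be the stationary concatenation of the words $0$ and $1221$. In both cases the word lengths are coprime, so each sequence is a function of a finite irreducible aperiodic Markov chain. Put
$$T_t=2a_t+\epsilon_t,\qquad Z_t=Y_t=2b_t+1+\epsilon'_t,$$
where all the $\epsilon_t,\epsilon'_t$ are independent and uniform on $(0,1)$. These sequences are geometrically absolutely regular and have bounded finite-dimensional densities. Moreover $a_L=0<1=a_H$, $b_L=5<6=b_H$, and $I_t=1$ exactly when $a_t\le b_t$.

A word $00$ of $(a_t)$ yields two observations. Consider a word $212$ centred at $t$.

- If $b_t=0$, neither neighbour of $b_t$ equals 2, and nothing is observed.
- If $b_t\ge1$, exactly one neighbour equals 2, and two subjects are observed.

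The observed levels $a_{\tau_j}$ are therefore a concatenation of the pairs $00$, $21$ and $12$. Every maximal run of zeros begins a pair, and there are infinitely many such runs in both directions. Hence the event that index 0 begins a pair is determined by $(O_j)_{j\le0}$, and also by $(O_j)_{j\ge n}$ for any $n$. The shift exchanges this event with its complement, so it has probability $1/2$. Thus $\alpha^*(n)=1/4$. $\Box$

## 5. Auxiliary results and proofs

### 5.1 Assumption A

**Proof of Proposition 3.1.** (b) Take $J=\{0\}$. The event $T_0^*\le Z'_0<T_0\le Z_0$ has positive probability, and on it $\square_J=1$.

(a) Take $J=[-l,l]$. The mean total variation distance between $L$ and the law of $T_0$ given $T_{J^c}$ is at most $3\beta_T(l)$. Fix $l$ so large that, with positive probability, this conditional law is not singular to $H$. Let
$$S_\varepsilon=\Big\{z:\sum_{0<|t|\le l}\sup_x\mathbb P(x\le Z_t\le x+\varepsilon\mid Z_0=z)<1\Big\}.$$
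The conditional laws here have no atoms, so $S_\varepsilon$ increases to a set of full $H$-measure as $\varepsilon\downarrow0$. Let $H_\varepsilon$ be the restriction of $H$ to $S_\varepsilon$, and let $h$ be its distribution function.

For small $\varepsilon$, there is a cube $Q\subset\mathbb R^J$ of side $\varepsilon$ such that $\mathbb P(T_J\in Q,\,T_0\in\cdot\mid T_{J^c})$ is, with positive probability, not singular to $H_\varepsilon$. The level sets of $h$ are $H_\varepsilon$-null. Hence, with positive probability, $T_J,T_J^*\in Q$ and $h(T_0)<h(T_0^*)$.

Fix such a pair. With positive probability, $Z_0\in S_\varepsilon\cap[T_0,T_0^*)$ and no other $Z_t$ lies between $T_t$ and $T^*_t$. If $\varepsilon$ is small, then with positive probability no $Z'_t$ lies between $T_t$ and $T_t^*$. On the intersection of these two independent events, $\square_J=1$. $\Box$

### 5.2 Upper bound

Take $A\in\sigma(\omega_j,j\le0)$ and $B\in\sigma(\omega_j,j\ge0)$. Let $f_j$ and $g_j$ be the shifts by $j$ words of $\mathbb I_A-\mathbf P(A)$ and $\mathbb I_B-\mathbf P(B)$. We must bound $\mathbf Ef_0g_n$. All estimates below hold for large $n$, uniformly in $A$ and $B$.

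We first write this covariance as a Fourier integral (Lemma 5.1). We then remove the high frequencies (Lemma 5.2) and treat the low ones (Lemmas 5.3 and 5.4). Set
$$M=\lfloor n/50\rfloor,\qquad J_l=((l-1)M,\,lM]\quad(0\le l\le4),$$
$$\theta_n^2=\frac{\log^3n}{n},\qquad m=\lfloor n^{1/4}\rfloor,\qquad \ell=\Big\lfloor\frac n{\log^4n}\Big\rfloor .$$

Let $\mathcal H=L^2([-\pi,\pi],d\theta/2\pi)$, with inner product conjugate-linear in its first argument. For a random vector $U$ of $\mathcal H$, let $\|U\|_\infty$ be the essential supremum of its norm. Put
$$[U]=\sup\big\{|\mathbb E\langle U,x\rangle|:\ x\text{ is }\mathcal M\text{-measurable},\ \|x\|_\infty\le1\big\},\qquad \mathcal M=\mathcal F_{(-M,4M]}.$$
A *multiplier* is a bounded random function $\Lambda$ of $\theta$, and $\|\Lambda\|_\infty$ is its supremum. If $\Lambda$ is $\mathcal M$-measurable, then
$$\|\mathbb E\Lambda U\|\le[\Lambda U]\le\|\Lambda\|_\infty[U].\tag{2}$$

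**Lemma 5.1.** *There are an $\mathcal F_{\le0}$-measurable vector $U$ and an $\mathcal F_{>3M}$-measurable vector $V$ such that*
$$\mu\,\mathbf Ef_0g_n=\mathbb E\langle U,e^{i\theta N_{(0,3M]}}V\rangle+O(n^{-\lambda}),\tag{3}$$
$$\|U\|_\infty+\|V\|_\infty\le C,\qquad |U(\theta)V(\theta)|\le n,\qquad [U]+[V]\le C\bar\alpha(\lceil n/4\rceil).$$

**Proof.** Let $a=\lfloor n/2\rfloor$, $b=n-a$ and $N=N_{(0,4M]}$. Define
$$u(j)=f_{j-a}\,\mathbb I_{\{-N_{J_0}<j\le0\}},\qquad v(j)=g_{N+j+b}\,\mathbb I_{\{-5M<j\le0\}} .$$
The sequence $u$ is $\mathcal F_{\le0}$-measurable. The sequence $v$ involves only the words $\omega_{N+l}$ with $l\ge2$, so it is $\mathcal F_{>4M}$-measurable. Write $\hat u(\theta)=\sum_ju(j)e^{ij\theta}$. By (1) and Parseval's identity,
$$\mu M\,\mathbf Ef_0g_n=\mathbb E\sum_ju(j)v(j-N)=\mathbb E\langle\hat u,e^{i\theta N}\hat v\rangle .$$
By inequality (A2) of the Appendix, the events $E_l=\{N_{J_l}\ge\mu M/2\}$, $l=0,4$, fail with probability $O(n^{-\lambda})$. Take
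$$U=M^{-1/2}\mathbb I_{E_0}\hat u,\qquad V=M^{-1/2}\mathbb I_{E_4}e^{i\theta N_{J_4}}\hat v .$$
Only the bound on $[U]+[V]$ remains to be proved.

Write $\mathbb I_{E_4}=\sum_{t\in J_4}I_t\,\mathbb I_{E_4}/N_{J_4}$. To bound $[V]$, it suffices to bound $M$ terms $\mathbb E[I_t\langle v,x\rangle]$, where $x\in\ell^2(\mathbb Z)$ is $\mathcal M$-measurable and $\|x\|_\infty\le CM^{-3/2}$.

On $\{I_t=1\}$, renumber the words so that the word ending at $t$ has index 0. Given $I_t=1$, the renumbered sequence has law $\mathbf P$. The renumbering is an $\mathcal M$-measurable shift. In the new numbering we therefore have
$$\langle v,x\rangle=\big\langle(g_{b+j})_{|j|\le5M},\,x'\big\rangle,$$
where $x'$ is $\mathcal M$-measurable and $\|x'\|\le\|x\|$. Every word has length at least one, so $x'$ is a function of the words with indices in $[-5M,5M]$. The other vector is centred, has norm at most $C\sqrt M$, and depends on the words with indices at least $b-5M$. By (A1), each term is at most $CM^{-1}\bar\alpha(b-10M)$.

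The same argument applies to $U$, with $t\in J_0$ and the vector $(f_{j-a})_{|j|\le5M}$. The indicator in $u$ is $\mathcal M$-measurable and is absorbed in $x'$. Finally, $b-10M\ge a-10M\ge n/4$. $\Box$

Now put
$$\Sigma_k=N_J(T,Z)-N_J(T',Z)-N_J(T,Z')+N_J(T',Z'),\qquad J=(0,k].$$
This is a partial sum of a bounded, centred, stationary sequence $(D_t)$ with summable mixing coefficients. By Ibragimov and Linnik (1971, Theorem 18.5.4), $\mathbb E\Sigma_k^2/k$ has a limit $\sigma^2$, and $\Sigma_k/\sqrt k$ converges in law to $\mathcal N(0,\sigma^2)$ if $\sigma>0$.

**Lemma 5.2.** *We have $\sigma>0$. Moreover, there is a random variable $w\in[0,1]$, not depending on $\theta$, with $\mathbb E(1-w)\le Cn^{-\lambda}$ and*
$$\mathbb E\big|\mathbb E[we^{i\theta N_{J_3}}\mid\xi,T_{J_3^c}]\big|\le n^{-\lambda-1}\qquad(\theta_n\le|\theta|\le\pi).$$

**Proof.** Suppose first that $T$ is i.i.d. The $D_t$ are orthogonal, and they are nonzero by A, so $\sigma>0$. With $p_t=L(Z_t)$, Assumption A also gives $\nu=\mathbb Ep_0(1-p_0)>0$. Let $w$ be the indicator of $\sum_{J_3}p_t(1-p_t)\ge\nu M/2$. The result follows from (A2) and the bound $|1-p+pe^{i\theta}|\le e^{-cp(1-p)\theta^2}$.

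Now suppose that $\beta_T(k)+\beta_Z(k)=O(k^{-\lambda})$. For $|J|=k$, define
$$q^T_\theta(k)=\mathbb E\big|\mathbb E[e^{i\theta(N_J(T,Z)-N_J(T,Z'))}\mid T_{J^c},Z,Z']\big|^2=\mathbb Ee^{i\theta\square_J},$$
$$q^Z_\theta(k)=\mathbb E\big|\mathbb E[e^{i\theta(N_J(T,Z)-N_J(T',Z))}\mid Z_{J^c},T,T']\big|^2 .$$
By Jensen's inequality, both are nonincreasing in $k$, and $0\le\mathbb Ee^{i\theta\Sigma_k}\le q_\theta^Z(k)$. By A, there is $k_0$ such that $q^T_\theta(k_0)<1$ for $0<|\theta|\le\pi$.

Apply Lemma 3 of the Appendix with $S=Z$, $R=(T,T')$ and $\phi=\exp\{i\theta(\mathbb I_{\{t\le z\}}-\mathbb I_{\{t'\le z\}})\}$. The conditional expectation defining $q(k)$ there is a product of one factor for $T$ and one for $T'$. Hence $q(k)\le q_\theta^T(k)$, and
$$q^Z_\theta(4kK)\le2q^T_\theta(k)^{K/2}+CKk^{-\lambda}.\tag{4}$$

*Step 1: $\sigma>0$.* Let $k\to\infty$ and then $K\to\infty$ in (4). This gives $\mathbb Ee^{i\theta\Sigma_k}\to0$ for $0<|\theta|\le\pi$, so $(\Sigma_k)$ is not tight.

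Suppose $\sigma=0$. We use Gordin's decomposition, as in Esseen and Janson (1985). Let $(\mathcal G_t)$ be the filtration of the four sequences. The series $h_t=\sum_{s>t}\mathbb E[D_s\mid\mathcal G_t]$ converges in $L^1$, and $D'_t=D_t+h_t-h_{t-1}$ is a stationary ergodic martingale difference sequence. Its partial sums have $L^1$ norm $o(\sqrt k)$. Burkholder's (1973) inequality states that
$$x\,\mathbb P\Big(\sum_{t=1}^kD_t'^2>x^2\Big)\le3\,\mathbb E\Big|\sum_{t=1}^kD'_t\Big| .$$
Thus $k^{-1}\sum_{t=1}^kD_t'^2\to0$ in probability, and $D'_t=0$ by the ergodic theorem. Then $\Sigma_k=h_0-h_k$ is tight, a contradiction.

*Step 2: a uniform bound for $q^T$.* Let $\theta\to0$ and $k=\lceil\theta^{-2}\rceil$. Deleting $l=\lceil|\theta|^{-1/2}\rceil$ terms at each end of $J$ changes the exponential in $q^T_\theta(k)$ by $o(1)$. The law of the remaining $T_t$ given $T_{J^c}$ is within mean distance $3\beta_T(l)$ of their unconditional law. Therefore
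$$q^T_\theta(k)=\mathbb Ee^{i\theta\Sigma_k}+o(1)\longrightarrow e^{-\sigma^2/2}<1 .$$
Together with monotonicity in $k$ and the continuity of $\theta\mapsto q^T_\theta(k_0)$, this gives
$$q^T_\theta(k)\le1-c\qquad\text{whenever }k\ge\max(k_0,\theta^{-2}),\ 0<|\theta|\le\pi .$$

*Step 3: amplification.* Take $k=\lceil\theta_n^{-2}\rceil$ and $K=\lceil\log^2n\rceil$ in (4). Since $\lambda>1$, we get $q^Z_\theta(k')\le1/n$ for all $k'\ge Cn/\log n$ and $\theta_n\le|\theta|\le\pi$. Apply Lemma 3 again, now with $S=T$, $R=Z$, $J=J_3$, $\phi=\exp(i\theta\mathbb I_{\{t\le z\}})$, a fixed integer $K\ge4(\lambda+1)$, and $k=\lfloor M/4K\rfloor$. The required expectation is at most $n^{-K/4}$. Conditioning on $\xi$ instead of $Z$ changes nothing, because $\xi$ is independent of $T$. $\Box$

All factors in (3) other than $e^{i\theta N_{J_3}}$ are functions of $(\xi,T_{J_3^c})$. Inserting $w$ and using $|UV|\le n$, we obtain
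$$\mu\,\mathbf Ef_0g_n=\mathbb E\langle U,\mathbb I_{\{|\theta|<\theta_n\}}e^{i\theta N_{(0,3M]}}V\rangle+O(n^{-\lambda}).\tag{5}$$
Divide $\{|\theta|<\theta_n\}$ into the band $\Theta_1$, where $n\theta^2\le1$, and the bands $\Theta_r$, where $r/2<n\theta^2\le r$, for $r=2,4,8,\dots$. There are $O(\log\log n)$ bands, and $r\le2\log^3n$. Put $d_r=e^{-cr}+n^{-1/5}$, with $c$ small enough.

**Lemma 5.3.** *There is $E_3\in\mathcal F_{J_3}$ with $\mathbb P(E_3^c)\le Cn^{-\lambda}$ such that $V_r=\mathbb I_{E_3}\mathbb I_{\Theta_r}e^{i\theta N_{J_3}}V$ satisfies*
$$\|\mathbb E[\Lambda V_r\mid\xi]\|_\infty+\|\mathbb E[\Lambda V_r\mid T]\|_\infty\le Cd_r\|\Lambda\|_\infty$$
*for every $\mathcal F_{\le2M}$-measurable multiplier $\Lambda$.*

**Proof.** Cut $J_3$ into blocks of length $\ell$, with a remainder on the right. For a block $B$, let $\Delta=N_B(T,Z)-N_B(T',Z)$. In law, $\Sigma_\ell$ is a difference of two variables distributed as $\Delta$. The central limit theorem thus gives $\mathbb P(|\Delta|\ge\sigma\sqrt\ell/2)\ge0.15$. Since $\mathbb E\Delta^2\le C\ell$, there is a constant $C_1$ such that the event
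$$\sigma\sqrt\ell/2\le|\Delta|\le C_1\sqrt\ell$$
has probability at least $0.1$.

Call $B$ good if this event has conditional probability at least $0.05$ given $Z$. This depends only on $Z_B$, and it has probability at least $0.05$. Since $\theta_n\sqrt\ell\to0$, a good block satisfies
$$|\mathbb E[e^{i\theta N_B}\mid\xi]|^2=\mathbb E[\cos\theta\Delta\mid Z]\le1-c\theta^2\ell\qquad(|\theta|<\theta_n).$$
Let $E^Z$ be the event that at least 3% of the blocks are good. By Lemma 2 and Hoeffding's inequality, it fails with probability $O(n^{-\lambda})$. Define $E^T$ by exchanging the roles of $T$ and $Z$, and set $E_3=E^Z\cap E^T$.

Assume $\|\Lambda\|_\infty\le1$ and fix $\xi$ in $E^Z$. Dropping $\mathbb I_{E^T}$ changes $\mathbb E[\Lambda V_r\mid\xi]$ by $O(n^{-\lambda})$. Delete $m$ terms at both ends of every block. For a multiplier $\Lambda'$ and a vector $V'$ that depend on parts of $T$ separated by $m$ sites, (A1) gives
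$$\|\mathbb E\Lambda'V'-\mathbb E\Lambda'\,\mathbb EV'\|\le Cm^{-\lambda}\|\Lambda'\|_\infty\|V'\|_\infty .$$
Use this to factor out $\Lambda$ and then each block, and restore the deleted terms. The total error is $O((m\theta_n+m^{-\lambda})\log^4n)=O(n^{-1/5})$. The product of the block expectations has modulus at most $e^{-cn\theta^2}$. This proves the bound given $\xi$, and the bound given $T$ is symmetric. $\Box$

The factor $e^{i\theta N_J}$ depends on every site of $J$, so it leaves no gap across which to use mixing. Simply deleting terms is too costly at the precision $e_n$. The next lemma creates a gap by an exact identity.

Let $J$ be $J_1$ or $J_2$. Cut it into $K=\lfloor M/k\rfloor$ blocks $B_j$ of length $k\ge\ell$, with a remainder on the right. Call $B_j$ bad if $|N_{B_j}-\mu k|>\frac12\sqrt{n/r}$. Let $\Omega$ be the event that at most $K/12$ blocks are bad. Put $V'=e^{i\theta N_{J_2}}V_r$ if $J=J_1$, and $V'=V_r$ if $J=J_2$.

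**Lemma 5.4.** *There is an $\mathcal F_J$-measurable multiplier $\Lambda_0$, with $\|\Lambda_0\|_\infty\le e^{-K/4}$, such that for every bounded vector $U'$ depending only on the variables before $J$,*
$$\big|\mathbb E\langle U',(e^{i\theta N_J}-\Lambda_0)V'\rangle\big|\le C\|U'\|_\infty\big(\mathbb P(\Omega^c)+k^{-\lambda}d_r\big)+C[U']\sqrt{d_r[V]} .$$

**Proof.** All multipliers are restricted to $\Theta_r$. Write $e^{i\theta N_J}=z_*\prod_jz_j$, where $z_j=e^{i\theta(N_{B_j}-\mu k)}$ and the unimodular factor $z_*$ depends only on the remainder. Differentiating $\prod_j(z_j-y)$ in $y$ gives
$$\prod_jz_j=\prod_j(z_j-1)+\sum_{l=1}^K\int_0^1\prod_{j\ne l}(z_j-y)\,dy.\tag{6}$$
If $B_j$ is not bad, then $|z_j-y|\le1-y+y|z_j-1|\le e^{-y/2}$. In all cases, $|z_j-y|\le e^y$.

Put $\Lambda_0=\mathbb I_\Omega z_*\prod_j(z_j-1)$, so that $|\Lambda_0|\le e^{-K/2+K/8}$. Let $\Lambda_l^-(y)=\prod_{j<l}(z_j-y)$ and $\Lambda_l^+(y)=z_*\prod_{j>l}(z_j-y)$, each replaced by 0 if more than $K/12$ of its own blocks are bad. Then
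$$\sum_l\int_0^1\|\Lambda_l^-\|_\infty\|\Lambda_l^+\|_\infty\,dy\le K\int_0^1e^{-y(K-1)/2+yK/4}\,dy\le8.\tag{7}$$
By (6), the difference $e^{i\theta N_J}-\Lambda_0-\sum_l\int_0^1\Lambda_l^-\Lambda_l^+dy$ vanishes on $\Omega$. By (7), it is at most 9 in modulus elsewhere. This accounts for the term $\mathbb P(\Omega^c)$.

The vectors $\overline{\Lambda_l^-}U'$ and $\Lambda_l^+V'$ are separated by $B_l$. By Lemma 1, Lemma 5.3 and the bound $k^{-\lambda}\le d_r$, their covariance is at most
$$Ck^{-\lambda}d_r\|U'\|_\infty\|\Lambda_l^-\|_\infty\|\Lambda_l^+\|_\infty .$$
By (2) and Lemma 5.3, their expectations have norms at most $\|\Lambda_l^-\|_\infty[U']$ and $C\|\Lambda_l^+\|_\infty\min(d_r,[V])$. Summing with (7) completes the proof. $\Box$

**Proof of Theorem 3.2.**

*Step 1: a recursion.* Fix a band. Apply Lemma 5.4 on $J_1$, with $U'=U$ and
$$k=\Big\lfloor\frac{c_0n}{r\sqrt{\log n}}\Big\rfloor .$$
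By (A2) with $\rho=\log n$, a block is bad with probability $p\le\exp(-c\sqrt{\log n}/c_0)$. Also $K\ge c\sqrt{\log n}/c_0$. Here $c$ does not depend on $c_0$. For $K'\ge cK$,
$$\mathbb P(\mathrm{Bin}(K',p)>K'/24)\le(2p^{1/24})^{K'}\le n^{-\lambda},$$
provided that $c_0$ is small. Lemma 2 then gives $\mathbb P(\Omega^c)\le Cn^{-\lambda}$. The error in Lemma 5.4 is therefore at most
$$C\big(n^{-\lambda}+r^\lambda d_re_n+[U]\sqrt{d_r[V]}\big).\tag{8}$$

The remaining term is $\mathbb E\langle U',e^{i\theta N_{J_2}}V_r\rangle$, where $U'=\overline{\Lambda_0}U$. We have $\|U'\|_\infty\le Ce^{-c\sqrt{\log n}}$ and $[U']\le[U]$. Apply Lemma 5.4 on $J_2$ with $k=\ell$. By Chebyshev's inequality, a block is bad with probability $O(1/\log n)$, so again $\mathbb P(\Omega^c)\le Cn^{-\lambda}$. Since $e^{-c\sqrt{\log n}}\ell^{-\lambda}=O(n^{-\lambda})$, the new error is also bounded by (8). The last remainder is $O(e^{-c\log^4n})$.

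Both $\sum_rr^\lambda d_r$ and $\sum_r\sqrt{d_r}$ are bounded, and $n^{-\lambda}\log\log n=O(e_n)$. Summing over the bands in (5) and using Lemma 5.1, we get
$$\bar\alpha(n)\le Ce_n+C\bar\alpha(\lceil n/4\rceil)^{3/2}.\tag{9}$$

*Step 2: $\bar\alpha(n)\to0$.* Delete $N_{(0,m]}$ from (5), at cost $O(m\theta_n)$, and apply (A1). This gives
$$|\mathbf Ef_0g_n|\le C\|\mathbb I_{\{|\theta|<\theta_n\}}\mathbb EU\|+o(1).$$
Since $N_{J_0}/M\to\mu$ in $L^1$, we have $\mathbb EU=M^{-1/2}\hat\varphi+o(1)$ in $\mathcal H$, where $\varphi(j)=\mathbb I_{\{-\mu M<j\le0\}}\,\mathbb Ef_{j-a}$.

Let $m'=\lfloor\mu m\rfloor$. By (1), $\sum_{l=1}^{N_{(0,m]}}f_{j+l}$ has mean zero. Hence, uniformly in $j$,
$$\Big|\frac1{m'}\sum_{l=1}^{m'}\mathbb Ef_{j+l}\Big|\le\frac{\mathbb E|N_{(0,m]}-m'|}{m'}\longrightarrow0 .$$
The moving average of $\varphi$ over $m'$ terms is thus $o(1)$, except at $O(m)$ boundary points. Its $\ell^2$ norm is $o(\sqrt M)$. This averaging multiplies $\hat\varphi$ by a function of modulus at least $1/2$ on $|\theta|<\theta_n$. Therefore $\|\mathbb I_{\{|\theta|<\theta_n\}}\mathbb EU\|=o(1)$, and $\bar\alpha(n)\to0$.

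*Step 3: conclusion.* Put $y_n=\bar\alpha(n)/e_n$. We have $e_{\lceil n/4\rceil}\le Ce_n$. So (9) and Step 2 give $y_n\le C+\frac12y_{\lceil n/4\rceil}$ for large $n$. Hence $(y_n)$ is bounded. $\Box$

### 5.3 Lower bound

We tie two distant covariates together through a phase that every intermediate block randomizes. The number of retained subjects then reveals this phase. Hiding dependence in a sum is the idea of Bernstein's example of pairwise independent variables. Superposing sparse scales is a familiar device for mixing counterexamples; see Herrndorf (1983).

**Proof of Theorem 3.3.** Let $p_t=L(Z_t)\ge p_*=L(a_H)>0$. For large $n$, we now put
$$m=\lceil4n/p_*\rceil,\qquad\theta=m^{-1/2},\qquad k=\lceil C_0n/\sqrt{\log n}\rceil .$$

*Step 1: block weights.* For a block $B$ of $k$ sites, the variable $S_B=\theta\sum_B(p_t-\mu)$ has variance of order $C_0/\sqrt{\log n}$. By the Berry–Esseen theorem, each of the events
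$$A_j=\{|S_B-2\pi j/3|\le1/10\},\qquad j=-1,0,1,$$
has probability at least $\exp(-C\sqrt{\log n}/C_0)$, with $C$ independent of $C_0$. The three numbers $\mathbb E[e^{-iS_B}\mid A_j]$ lie within $1/10$ of the three cube roots of unity. Some convex combination of them, with coefficients $c_j$, is therefore zero. The weight $w_B=\sum_jc_j\mathbb I_{A_j}/\mathbb P(A_j)$ satisfies
$$\mathbb Ew_B=1,\qquad\mathbb E[w_Be^{-iS_B}]=0,\qquad0\le w_B\le\exp(C\sqrt{\log n}/C_0).\tag{10}$$

*Step 2: one scale.* Flag the sites independently with probability $1/m$. A *window* is a pair $s<t$ of consecutive flags with $m\le t-s\le2m$. Cut its interior into blocks of length $k$, starting from the left, and put
$$\Phi_{s,t}=k^{-\lambda}\exp\Big(-i\theta\sum_{s<u<t}p_u\Big)\prod_{B\text{ complete}}w_B .$$
Given the flags, $|\Phi_{s,t}|$ has mean $k^{-\lambda}$. There are at most $C\sqrt{\log n}/C_0$ blocks, so $|\Phi_{s,t}|\le k^{-\lambda}n^{C/C_0^2}\le1$ for a large fixed $C_0$.

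Attach to each site two marks $\eta_t,\eta'_t$ on the unit circle. Given $(Y,W)$ and the flags, the pair $(\eta_s,\eta'_t)$ of each window has density
$$1+\mathrm{Re}\big(\overline{\Phi_{s,t}}\,\eta_s\overline{\eta'_t}\big)\tag{11}$$
with respect to the uniform law. All other marks are uniform, and the pairs and the other marks are conditionally independent. Each single mark is then conditionally uniform. The conditional mean of $\eta_s\overline{\eta'_t}$ is $\Phi_{s,t}/2$ for a window, and 0 otherwise. The construction does not involve $T$.

*Step 3: the observed dependence.* Suppose that the last flagged observation with nonpositive index has index $-l$. Put $f=e^{il\theta}\eta_{\tau_{-l}}$ if $l<n$, and $f=0$ otherwise. Let $j$ be the first index $\ge n$ of a flagged observation, and put $g=e^{ij\theta}\overline{\eta'_{\tau_j}}$. Then $\mathbf Ef=0$. Integrating out the marks and shifting by $l$ observations, we get
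$$\mathbf Efg=\frac1{2\mu}\sum_{l=0}^{n-1}\sum_{t=m}^{2m}\mathbb E\Big[\mathbb I_{\{(0,t)\text{ is a window}\}}I_0I_t\,\Phi_{0,t}\,e^{i\theta N_{(0,t]}}\,\mathbb I_{\{N_{(0,t]}\ge n+l\}}\Big].$$

Condition on $Z$, on the flags and on $I_0=I_t=1$. The variable $N_{(0,t]}-\sum_{0<u<t}p_u$ has mean 1 and variance at most $m/2$. The cosine of $\theta$ times this variable thus has mean at least $3/4-o(1)$. Also $\sum_{0<u<t}p_u\ge4n-1$, so $N_{(0,t]}<2n$ has probability $o(1)$. Hence the product of the last three factors has conditional mean with real part at least $|\Phi_{0,t}|/2$.

Site 0 begins a window with probability at least $c/m$, and $p_0p_t\ge p_*^2$. By (A1), whenever the flags and marks are observed,
$$10\,\alpha^*(n)\ge\mathrm{Re}\,\mathbf Efg\ge c\,\frac nm\,k^{-\lambda}\ge ce_n.\tag{12}$$

*Step 4: all scales.* Choose large integers $n_1<n_2<\dots$ whose parameters satisfy $k_{h+1}>2m_h\ge2k_h$. Carry out the construction at each scale, independently given $(Y,W)$. The collection of all flags and marks at site $t$ has an atomless law and is independent of $(Y,W,T)$. Encode it by a uniform variable $X_t$, using an isomorphism of probability spaces. Then $\xi$ is stationary and independent of $T$, and (12) holds for every $n_h$.

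It remains to bound $\beta_\xi(j)$. Consider the joint law of $(\xi_t)_{t\le0}$ and $(\xi_t)_{t\ge j}$. A factor (11) with an endpoint in $(0,j)$ integrates to 1. At each scale, at most one window satisfies $s\le0$ and $t\ge j$. If the factors of these windows are removed, the two half-sequences become independent and keep their laws. There are three kinds of scales.

- If $2m_h<j$, there is no such window.
- If $2k_h>j$, removing the factor costs at most $k_h^{-\lambda}$ in total variation. These costs add up to $O(j^{-\lambda})$.
- At most one scale has $2k_h\le j\le2m_h$. Its window has a complete block inside $(0,j)$. Once the other spanning factors are removed, integration over this block turns its factor into 1, by (10).

Thus $\beta_\xi(j)=O(j^{-\lambda})$. $\Box$

## Appendix

We use two published inequalities. For bounded random vectors in a separable Hilbert space, write $\mathrm{Cov}(U,V)=\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle$. Dehling and Philipp (1982) proved that
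$$|\mathrm{Cov}(U,V)|\le10\,\alpha(\sigma(U),\sigma(V))\,\|U\|_\infty\|V\|_\infty.\tag{A1}$$
The complex case follows from the real one after multiplying $U$ by a unimodular constant.

Let $S_k$ be a sum of $k$ consecutive terms of a bounded, centred, stationary sequence with $\alpha(j)=O(j^{-\lambda})$, $\lambda>1$. The Fuk–Nagaev inequality of Rio (2000, formula (6.19b)) gives, for $x>0$ and $\rho\ge1$,
$$\mathbb P(|S_k|>x)\le4\Big(1+\frac{cx^2}{\rho k}\Big)^{-\rho/2}+Ck\rho^\lambda x^{-1-\lambda}.\tag{A2}$$
In particular, $\mathbb P(|S_k|>\varepsilon k)=O(k^{-\lambda})$ for each $\varepsilon>0$.

**Lemma 1.** *Assume (M). If $U$ is $\mathcal F_{\le s}$-measurable and $V$ is $\mathcal F_{>s+k}$-measurable, then*
$$|\mathrm{Cov}(U,V)|\le Ck^{-\lambda}\|U\|_\infty\big(\|\mathbb E[V\mid\xi]\|_\infty+\|\mathbb E[V\mid T]\|_\infty+k^{-\lambda}\|V\|_\infty\big).$$

**Proof.** Let $\gamma(T_-,T_+)$ be the conditional covariance given $T$, where $T_-$ and $T_+$ are the two half-sequences involved. Then
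$$\mathrm{Cov}(U,V)=\mathrm{Cov}(\mathbb E[U\mid T],\mathbb E[V\mid T])+\mathbb E\gamma .$$
By (A1) for $\xi$, we have $|\gamma|\le Ck^{-\lambda}\|U\|_\infty\|V\|_\infty$. Making $T_-$ and $T_+$ independent changes $\mathbb E\gamma$ by at most $2\beta_T(k)\sup|\gamma|$, and turns it into $\mathrm{Cov}(\mathbb E[U\mid\xi],\mathbb E[V\mid\xi])$. Apply (A1) to the two remaining covariances. $\Box$

**Lemma 2.** *Assume (M) and fix $0<\kappa'<\kappa<1$. Consider $K$ consecutive blocks of length $k$, where $Kk\asymp n$, $K\to\infty$ and $K\le\log^5n$. Each block is declared bad by the same rule, which depends only on its own variables and has probability $p$. There is $c_1=c_1(\kappa,\kappa')>0$ such that, if*
$$\mathbb P(\mathrm{Bin}(K',p)>\kappa'K')\le n^{-\lambda}\quad\text{for all }K'\ge c_1K,$$
*then more than $\kappa K$ blocks are bad with probability $O(n^{-\lambda})$.*

**Proof.** Split the blocks into $G$ consecutive groups of nearly equal size, where $G$ is fixed and $3/G<\kappa-\kappa'$. Put $c_1=1/(3G)$. Call a group bad if its proportion of bad blocks exceeds $\kappa'$. The same is then true of its odd blocks or of its even blocks.

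Within one parity class, replace the indicators by independent copies, starting from the last. Each replacement changes the probability of exceeding the threshold by the covariance of one indicator with a $[0,1]$-valued function of the earlier ones. This is at most $\alpha_\zeta(k)$. A group is therefore bad with probability at most $2n^{-\lambda}+K\alpha_\zeta(k)\le n^{-\lambda/2}$.

If more than $\kappa K$ blocks are bad, then at least three groups are bad. Two of them are separated by at least $cn$ sites. This has probability at most $G^2(n^{-\lambda}+\alpha_\zeta(\lfloor cn\rfloor))$. $\Box$

The last lemma takes the place of conditional independence. Duplicating one variable by the Cauchy–Schwarz inequality is classical for bilinear phases; see Götze (1979) and Chor and Goldreich (1988). Here we duplicate only on separated intervals, which creates gaps for the other sequence.

**Lemma 3.** *Let $S$ and $R$ be independent stationary sequences, and let $S'$ be an independent copy of $S$. For a measurable unimodular function $\phi$, put $\Psi_J(S,R)=\prod_{t\in J}\phi(S_t,R_t)$. For an interval $B$ of length $k$, let*
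$$q(k)=\mathbb E\big|\mathbb E[\Psi_B(S,R)\overline{\Psi_B(S',R)}\mid S,S',R_{B^c}]\big|^2 .$$
*If $|J|\ge4kK$, there is $w=w(S,R)\in[0,1]$, not depending on $\phi$, such that*
$$\mathbb E(1-w)\le3K(\beta_S(k)+\beta_R(k)),\qquad\mathbb E\big|\mathbb E[w\Psi_J\mid R,S_{J^c}]\big|^2\le q(k)^{K/2}.$$

**Proof.** Choose intervals $B_1,\dots,B_K\subset J$ of length $3k$, separated by $k$ sites. Let $B_j^\circ$ be the middle third of $B_j$, let $B_*=\bigcup_jB_j$, and put $\Gamma=S_{B_*^c}$.

The law of $(\Gamma,S_{B_1^\circ},\dots,S_{B_K^\circ})$ is within $3K\beta_S(k)$ of the product of its $K+1$ marginals. Let $w_S$ be the density, with respect to this law, of its minimum with that product. Define $w_R$ in the same way for $(R_{B_1},\dots,R_{B_K})$. The first assertion holds for $w=w_Sw_R$.

Let $\chi=\mathbb E[w_S\Psi_{B_*}\mid R,\Gamma]$. By Jensen's inequality, the second quantity is at most $\mathbb E[w_R|\chi|^2]$. By the definition of $w_R$, this is at most the mean of $|\chi|^2$ computed with independent $R_{B_j}$. Let $S^*$ be a conditionally independent copy of $S$ given $\Gamma$. That mean equals
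$$\mathbb E\Big[w_S(S)\,w_S(S^*)\prod_j\mathbb E_R\big(\Psi_{B_j}(S,R)\overline{\Psi_{B_j}(S^*,R)}\big)\Big],$$
where $\mathbb E_R$ integrates over $R$ only.

Condition the $j$-th factor on $R$ outside $B_j^\circ$. Its modulus is at most $\varrho(S_{B_j^\circ},S^*_{B_j^\circ})$, where, for $|B|=k$,
$$\varrho(s,s')=\mathbb E\big|\mathbb E[\Psi_B(s,R)\overline{\Psi_B(s',R)}\mid R_{B^c}]\big| .$$
Given $\Gamma$, the law of the middle thirds, weighted by $w_S$, is dominated by the product of their marginal laws. This holds for both $S$ and $S^*$. The whole expression is therefore at most $(\mathbb E\varrho(S_B,S'_B))^K\le q(k)^{K/2}$. $\Box$

## References

Benseradj, H. and Guessoum, Z. (2023). Asymptotic normality of an M-estimator of regression function for truncated-censored data under $\alpha$-mixing condition. arXiv:2305.04383.

Brandes, D.-P., Curato, I.V. and Stelzer, R. (2023). Inheritance of strong mixing and weak dependence under renewal sampling. *J. Appl. Probab.* 60. arXiv:2007.00574.

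Burkholder, D.L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* 1: 19–42.

Charlot, F. and Rachdi, M. (2008). On the statistical properties of a stationary process sampled by a stationary point process. *Statist. Probab. Lett.* 78: 456–462.

Chor, B. and Goldreich, O. (1988). Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.* 17: 230–261.

Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* 10: 689–701.

Esseen, C.-G. and Janson, S. (1985). On moment conditions for normed sums of independent variables and martingale differences. *Stochastic Process. Appl.* 19: 173–182.

Götze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. *Z. Wahrsch. verw. Gebiete* 50: 333–355.

Herrndorf, N. (1983). Stationary strongly mixing sequences not satisfying the central limit theorem. *Ann. Probab.* 11: 809–813.

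Ibragimov, I.A. and Linnik, Yu.V. (1971). *Independent and Stationary Sequences of Random Variables.* Wolters-Noordhoff, Groningen.

Kakutani, S. (1943). Induced measure preserving transformations. *Proc. Imp. Acad. Tokyo* 19: 635–641.

Liang, H.Y., de Uña-Álvarez, J. and Iglesias-Pérez, M.C. (2012). Asymptotic properties of conditional distribution estimator with truncated, censored and dependent data. *Test* 21: 790–810.

Ould-Saïd, E., Yahia, D. and Necir, A. (2009). A strong uniform convergence rate of a kernel conditional quantile estimator under random left-truncation and dependent data. *Electron. J. Stat.* 3. arXiv:0810.1156.

Rio, E. (2000). *Théorie asymptotique des processus aléatoires faiblement dépendants.* Springer, Berlin.

Sun, L.Q. and Zhou, X. (2001). Survival function and density estimation for truncated dependent data. *Statist. Probab. Lett.* 52: 47–57.

Wang, J.F. and Liang, H.Y. (2012). Asymptotic properties for an M-estimator of the regression function with truncation and dependent data. *J. Korean Statist. Soc.* 41: 351–367.
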